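# D-trace losses for functions of a covariance matrix: the exact minimax risk for a sparse column

Claude

*Autonomous unpublished manuscript*

## Summary

The D-trace loss recovers a sparse column of a $p$-dimensional precision matrix from a sample whose size is logarithmic in $p$, however dense the other columns are. We ask which functions $f(\Sigma)$ of the covariance matrix share this property. For Gaussian data with spectrum in a fixed interval, the answer is governed by the degree of $f$ as a rational function. The required sample size is at most logarithmic for degree one, and is $p^{1-1/k}$, up to logarithmic factors, for degree $k$. It is $p^{1-o(1)}$ for every nonrational function, including the logarithm and the square root. More precisely, for every continuous $f$ and sample sizes between $p^{1-1/k}$ and $p^{1-1/(k+1)}$, the minimax risk converges to the error of a weighted rational approximation to $f$ of degree $k$. This limit is attained, constant included, by an $\ell_1$ penalized quadratic loss of D-trace type.

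*Some key words*: D-trace loss; Matrix logarithm; Minimax risk; Moment matching; Precision matrix; Rational approximation.

## 1. Introduction

Consider $n$ independent observations from $N_p(0,\Sigma)$, where $n\leqslant p$ and the eigenvalues of $\Sigma$ lie in a fixed interval $[a,b]$ with $0<a<b$. Zhang & Zou (2014) proposed estimating a sparse precision matrix through any smooth convex loss that is minimized at $\Sigma^{-1}$ and is built from $\Sigma$ without inverting it. Their D-trace loss,

$$L_{\rm D}(B,\Sigma)=\tfrac12\langle B^2,\Sigma\rangle-{\rm tr}(B),$$

is quadratic in $B$ and affine in $\Sigma$. As they observed, it is a sum of losses for the separate columns. Minimizing one summand with an $\ell_1$ penalty estimates a column with boundedly many nonzero entries as soon as $n/\log p\to\infty$. No sparsity is needed in the other columns, and $\Sigma$ itself need not be estimable in operator norm. Columnwise procedures are analysed by Cai et al. (2011), Liu & Luo (2015) and Wu et al. (2021).

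Other transformations of $\Sigma$ are also modelled as sparse or structured. Examples are $\Sigma$ itself (Bickel & Levina, 2008), its logarithm (Chiu et al., 1996; Battey, 2019), and general powers and spectral link functions (Zwiernik, 2023). It is therefore natural to ask which matrices $f(\Sigma)$ have a D-trace loss. When $f(\Sigma)$ has none, can some other method estimate its sparse columns?

We answer both questions for every continuous $f$. A quadratic loss of degree $k$ in $\Sigma$ exists exactly when $f$ is rational of degree at most $k$, which is easy to see. Our main result is that this algebraic restriction binds all estimators. Let

$$\rho_k(f)=\inf_{P,Q}\ \sup_{a\leqslant x\leqslant b}\frac{|Q(x)f(x)-P(x)|}{2\{Q(x)-1\}^{1/2}},\tag{1}$$

where $P$ and $Q$ are polynomials of degree at most $k$, $Q\geqslant1$ on $[a,b]$, and $0/0=0$. If $n$ is of order $p^\theta$ with $1-1/k<\theta<1-1/(k+1)$, then the minimax Euclidean risk for a sparse column of $f(\Sigma)$ converges to $\rho_k(f)$. The optimal pair $(P,Q)$ defines a loss of D-trace type that attains the limit.

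The closest earlier work concerns scalar functionals in regression without sparsity. Verzelen & Gassiat (2018) showed that the explained variance cannot be estimated consistently when the design covariance is unknown and $p$ is polynomially larger than $n$. Kong & Valiant (2018) estimated it to accuracy $\epsilon$ from about $p^{1-1/\log(1/\epsilon)}$ observations, and gave a lower bound of the same form. They combined polynomial approximation with unbiased estimators involving powers of $\Sigma$. We borrow the latter device, and the thresholds $p^{1-1/k}$ already appear in their upper bound. Lu (2026) treats linear functionals when $p$ is proportional to $n$. The duality between polynomial approximation and moment matching is familiar from Lepski et al. (1999) and Cai & Low (2011).

Those lower bounds do not cover a target that is known to be sparse, and the polynomial method is then suboptimal: for $f(x)=1/x$ its error is positive at every degree, whereas $\rho_1(f)=0$. To our knowledge, the role of rational approximation, the weight in (1) and the exact limiting risk are new.

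## 2. Methodology

### 2·1. *Quadratic losses for matrix functions*

Write $\langle A,B\rangle={\rm tr}(AB^{\rm T})$, let $e_j$ be the $j$th coordinate vector, and let $\mathcal P_k$ be the real polynomials of degree at most $k$. Throughout, $f$ is continuous on $[a,b]$ and acts on symmetric matrices through their eigenvalues. Let $\deg f$ be the least $k$ such that $f=P/Q$ on $[a,b]$ with $P,Q\in\mathcal P_k$ and $Q>0$ there. If there is no such $k$, put $\deg f=\infty$.

For symmetric $B$ with columns $B_1,\ldots,B_p$, define

$$L_{P,Q}(B,\Sigma)=\tfrac12\langle B^2,Q(\Sigma)\rangle-\langle B,P(\Sigma)\rangle=\sum_{j=1}^p\left\{\tfrac12B_j^{\rm T}Q(\Sigma)B_j-B_j^{\rm T}P(\Sigma)e_j\right\}.\tag{2}$$

If $Q>0$ on $[a,b]$, this loss is strictly convex and is minimized at $(P/Q)(\Sigma)$. The D-trace loss has $P(x)=1$ and $Q(x)=x$.

Conversely, suppose that a loss is quadratic in $B$, that its coefficients are polynomials of degree at most $k$ in the entries of $\Sigma$, and that its unique minimizer is always $f(\Sigma)$. Setting $\Sigma=xI$ and $B=tI$ gives $Q(x)t^2/2-P(x)t$ plus a term free of $t$, with $P,Q\in\mathcal P_k$. Uniqueness of the minimizer forces $Q>0$ and $f=P/Q$. Such a loss therefore exists if and only if $\deg f\leqslant k$.

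### 2·2. *Approximate losses*

When $\deg f>k$, we can still use (2) with $P/Q$ close to $f$. Say that $(P,Q)$ has *tolerance* $\delta\geqslant0$ if

$$Q\geqslant1,\qquad (Qf-P)^2\leqslant4\delta^2(Q-1)\qquad\text{on }[a,b].\tag{3}$$

Thus $\rho_k(f)$ is the infimum of the tolerances of pairs from $\mathcal P_k$. Condition (3) weights the error $|f-P/Q|$ by $Q/\{2(Q-1)^{1/2}\}$, which is at least one and equals one only where $Q=2$. A varying denominator improves the approximation but worsens the conditioning of the loss, and the weight accounts for this.

Let $\rho_k^{\rm rat}(f)$ and $\rho_k^{\rm pol}(f)$ be the uniform distances on $[a,b]$ from $f$ to the rational functions and to the polynomials of degree at most $k$.

PROPOSITION 1. *For each $k\geqslant0$, some pair from $\mathcal P_k$ has tolerance $\rho_k(f)$, and $\rho_k(f)=0$ if and only if $\deg f\leqslant k$. Moreover,*

$$\rho_k^{\rm rat}(f)\leqslant\rho_k(f)\leqslant\rho_k^{\rm pol}(f),$$

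*so $\rho_k(f)\to0$ as $k\to\infty$.*

## 3. Algorithm

Fix $k\geqslant1$ and a pair $P,Q\in\mathcal P_k$ satisfying (3). For $k\geqslant2$ we cannot substitute the sample covariance matrix into (2), because its square has a bias of order $p/n$. We use products of independent sample covariance matrices instead. Below, $|v|_1$ is the $\ell_1$ norm of a vector and $\|A\|_\infty$ is the largest absolute entry of a matrix.

*Algorithm* 1. Estimation of the columns of $f(\Sigma)$.

*Step* 1. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ observations, with uncentred sample covariance matrices $\hat\Sigma_1,\ldots,\hat\Sigma_k$. Let $T_0=I$, and let $T_l$ be the symmetric part of $\hat\Sigma_1\cdots\hat\Sigma_l$.

*Step* 2. Obtain $\hat P$ and $\tilde Q$ by replacing each power $x^l$ by $T_l$ in $P$ and $Q$.

*Step* 3. Let $\hat Q$ minimize $\|H-\tilde Q\|_\infty$ over symmetric $H\succeq I$.

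*Step* 4. For each column $j$ of interest, compute

$$\hat\beta_j=\mathop{\arg\min}_{v\in\mathbb R^p}\ \tfrac12v^{\rm T}\hat Qv-v^{\rm T}\hat Pe_j+\lambda(1+|v|_1)^2.\tag{4}$$

Step 3 is the projection used by Datta & Zou (2017) to restore convexity. Steps 3 and 4 are both convex programs. By its optimality conditions, $\hat\beta_j$ is also the ordinary lasso solution at penalty level $2\lambda(1+|\hat\beta_j|_1)$, so the square only adapts that level to the column. We do not impose symmetry, so that dense columns cannot affect the estimates of sparse ones.

## 4. Theoretical results

### 4·1. *Notation*

Let $\|\cdot\|$ be the Euclidean or operator norm, and let $|v|_0$ be the number of nonzero entries of $v$. Put $\beta_j=f(\Sigma)e_j$ and

$$\omega_1=\left(\frac{\log p}{n}\right)^{1/2},\qquad\omega_k=(\log p)^k\left(\frac{p^{k-1}}{n^k}\right)^{1/2}\quad(k\geqslant2).$$

The minimax risk for a column with at most $d$ nonzero entries is

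$$\mathcal R(f)=\inf_{\hat\beta}\ \sup\left\{E\|\hat\beta-\beta_1\|:\ aI\preceq\Sigma\preceq bI,\ |\beta_1|_0\leqslant d\right\},$$

where the infimum is over all estimators. Limits are taken as $n\to\infty$ with $p\geqslant n$, while $f$, $a$, $b$ and $k$ stay fixed. Positive constants $c$ and $C$ do not depend on $n$, $p$ or $d$.

### 4·2. *Error bounds*

THEOREM 1. *Let $P,Q\in\mathcal P_k$ have tolerance $\delta$, and suppose that $p\geqslant n\geqslant2k$ and $\omega_k\leqslant1$. There is a constant $C_0$, depending only on $P$, $Q$, $k$ and $b$, such that if $\lambda\geqslant C_0\omega_k$, then with probability at least $1-kp^{-2}$,*

$$\|\hat\beta_j-\beta_j\|^2\leqslant\delta^2+2\lambda(1+|\beta_j|_1)^2\qquad(j=1,\ldots,p).\tag{5}$$

*If $\delta=0$, then on the same event*

$$\|\hat\beta_j-\beta_j\|\leqslant4\lambda(1+|\beta_j|_1)|\beta_j|_0^{1/2}\qquad(j=1,\ldots,p).\tag{6}$$

The bound for each column involves only that column, and no irrepresentability condition is needed.

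### 4·3. *The minimax risk*

Our main result is that no estimator improves on the leading term of (5).

THEOREM 2. *Let $k\geqslant1$ and $d\geqslant3$.*

(a) *If $d\omega_k\to0$, then $\limsup\mathcal R(f)\leqslant\rho_k(f)$. The bound is achieved by Algorithm 1, with a pair of tolerance $\rho_k(f)$ and $\lambda=C_0\omega_k$, followed by projection onto the Euclidean ball of radius $\max|f|$.*

(b) *If $n^{k+1}/p^k\to0$, then $\liminf\mathcal R(f)\geqslant\rho_k(f)$. This holds even if $\beta_1$ is known to be supported on $\{1,2,3\}$ and only its third entry is to be estimated.*

*Under both conditions, $\mathcal R(f)\to\rho_k(f)$.*

The constant is also the threshold for recovering signs. By (5), an entry of a sparse column whose magnitude exceeds $\rho_k(f)$ by a fixed margin receives the correct sign with probability tending to one. For any fixed magnitude below $\rho_k(f)$, the proof of (b) gives models in which the sign can asymptotically only be guessed.

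*Remark* 1. Part (b) needs few dense columns. It remains true if all but $p'$ columns of $f(\Sigma)$ must have at most three nonzero entries, for any $p'\leqslant p$ with $n^{k+1}/p'^k\to0$. Alternatively, it remains true if all but two columns must have $\ell_1$ norm at most $C(\log p)^{1/2}$, for a suitable $C$.

For rational functions we also obtain the rate at which the risk vanishes. For fixed $d$, the following bounds agree up to logarithmic factors.

THEOREM 3. *Let $\deg f=k$ with $1\leqslant k<\infty$, let $d\geqslant3$, and let $n/p\to0$. For all large $n$,*

$$c\min\left\{1,\left(p^{k-1}/n^k\right)^{1/2}\right\}\leqslant\mathcal R(f)\leqslant C\min(1,d\omega_k).$$

For example, a sparse column of $\Sigma^{-2}$ needs about $p^{1/2}$ observations, and one of $\Sigma^{-3}$ needs about $p^{2/3}$.

COROLLARY 1. *Let $d\geqslant3$ be fixed.*

(a) *If $n/\log p\to\infty$ and $n^2/p\to0$, then $\mathcal R(f)\to0$ if and only if $f(\Sigma)$ is an affine function of $\Sigma$ or of a resolvent $(\Sigma+sI)^{-1}$.*

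(b) *If $\log n/\log p\to\theta\in(0,1)$ and $1/(1-\theta)$ is not an integer, then $\mathcal R(f)\to\rho_k(f)$ with $k=\lfloor1/(1-\theta)\rfloor$.*

(c) *If $f$ is not rational, then $\mathcal R(f)\to0$ if and only if $\log n/\log p\to1$.*

By part (a), the covariance matrix and its shifted inverses are essentially the only matrix functions whose sparse columns can be estimated in ultrahigh dimensions. Part (c) applies to $\log\Sigma$, $\Sigma^{1/2}$ and the whitening matrix $\Sigma^{-1/2}$.

### 4·4. *The size of the limiting risk*

The limit need not be small. On $[0{\cdot}1,10]$, the function $\log x-2{\cdot}58(x-1)/(x+1)$ has alternating signs and modulus above $0{\cdot}19$ at $x=1/10,\,1/3,\,3,\,10$. Two distinct rational functions of degree at most one cannot agree at three points, so $\rho_1(\log)\geqslant\rho_1^{\rm rat}(\log)\geqslant0{\cdot}19$.

On short intervals the constant can be evaluated through the classical connection between best rational approximants and Padé approximants (Walsh, 1974).

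PROPOSITION 2. *Let $f(x)=\sum_jc_j(x-1)^j$ be analytic near $1$, and put $H_k=\det(c_{i+j-1})_{1\leqslant i,j\leqslant k}$. If $H_kH_{k+1}\neq0$ and $[a,b]=[1-h,1+h]$, then as $h\to0$,*

$$\rho_k(f)\sim4^{-k}\,|H_{k+1}/H_k|\,h^{2k+1}.$$

Polynomial approximation has error of order $h^{k+1}$ when $c_{k+1}\neq0$, so the denominator in (2) nearly doubles the order of accuracy. For $k=1$ we obtain $\rho_1(\log)\sim h^3/48$ and $\rho_1(x^\alpha)\sim|\alpha(1-\alpha^2)|h^3/48$. The latter coefficient vanishes only for the identity, covariance and precision matrices.

## 5. Discussion

The D-trace loss was introduced for its simplicity. Theorem 2 shows that, for a sparse column with an unrestricted remainder, losses of this type lose nothing asymptotically in minimax risk, whatever the function $f$.

The results have three limitations. We do not identify the limit within logarithmic factors of the thresholds $n=p^{1-1/k}$. We have not optimized the dependence on $d$. Finally, the lower bounds do not apply when every column of $f(\Sigma)$ is sparse, which is a different problem, although Remark 1 shows that small departures from that assumption suffice.

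## Appendix: technical proofs

### *Proofs of Propositions 1 and 2*

We use the following fact:

$$Qf=P\ \text{ with }P,Q\in\mathcal P_k,\ Q\not\equiv0\quad\Longrightarrow\quad\deg f\leqslant k.\tag{A1}$$

Indeed, by continuity the identity survives the cancellation of common factors. A zero of the reduced $Q$ in $[a,b]$ would then be a zero of the reduced $P$, so the reduced $Q$ has constant sign.

If $\deg f\leqslant k$, scaling its numerator and denominator gives a pair with tolerance zero. Otherwise take pairs $(P_i,Q_i)$ with tolerances $\delta_i\to\rho_k(f)$, and let $\mu_i=\max_{[a,b]}Q_i$. Suppose that $\mu_i\to\infty$ along a subsequence. Since $|Q_if-P_i|/\mu_i\leqslant2\delta_i\mu_i^{-1/2}$, a limit point of $(P_i,Q_i)/\mu_i$ contradicts (A1). The pairs are therefore bounded, and a limit point has tolerance $\rho_k(f)$. This tolerance is positive, again by (A1).

Since $4(Q-1)\leqslant Q^2$, condition (3) implies $|f-P/Q|\leqslant\delta$, which gives $\rho_k^{\rm rat}\leqslant\rho_k$. Taking $Q=2$ gives $\rho_k\leqslant\rho_k^{\rm pol}$. The Weierstrass theorem completes the proof of Proposition 1.

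For Proposition 2, let $\pi_h$ be the monic Chebyshev polynomial of degree $2k+1$ on $[1-h,1+h]$. It attains its extreme values $\pm4^{-k}h^{2k+1}$ alternately at $2k+2$ points. Require that $Q(1)=2$ and that $Qf-P$ vanish at the zeros of $\pi_h$. Written in divided differences, this linear system converges to the Padé system at $1$, which is nonsingular because $H_k\neq0$. By Cramer's rule, the Padé remainder has leading term $2(H_{k+1}/H_k)(x-1)^{2k+1}$. Hence, uniformly on the interval,

$$Q=2+o(1),\qquad Qf-P=\{2H_{k+1}/H_k+o(1)\}\pi_h.$$

Substitution in (1) gives the upper bound. Suppose that another rational function of degree at most $k$ were closer to $f$ than $P/Q$ at all $2k+2$ extreme points. Its difference from $P/Q$ would have $2k+1$ zeros and a nonzero numerator of degree at most $2k$, which is impossible. This gives the matching lower bound for $\rho_k^{\rm rat}$, and hence for $\rho_k$.

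### *Proof of Theorem 1*

LEMMA A1. *Under the conditions of Theorem 1, $\max_{l\leqslant k}\|T_l-\Sigma^l\|_\infty\leqslant C\omega_k$ with probability at least $1-kp^{-2}$.*

*Proof.* For $k=1$ this follows from Bernstein's inequality and a union bound. For $k\geqslant2$, put $n_0=\lfloor n/k\rfloor$. For fixed unit vectors $u$ and $v$,

$$E\{u^{\rm T}(\hat\Sigma_i-\Sigma)v\}^2\leqslant2b^2/n_0,\qquad E\|\hat\Sigma_iv\|^2\leqslant b^2\{1+(p+1)/n_0\}.$$

Apply these bounds conditionally to the terms of

$$\hat\Sigma_1\cdots\hat\Sigma_l-\Sigma^l=\sum_{i=1}^l\Sigma^{i-1}(\hat\Sigma_i-\Sigma)\hat\Sigma_{i+1}\cdots\hat\Sigma_l.$$

Since $n\leqslant p$, each entry of $T_l-\Sigma^l$ has second moment at most $Cp^{k-1}/n^k$. Each entry is a polynomial of degree at most $2k$ in Gaussian variables. By hypercontractivity, its $L^s$ norm is at most $(s-1)^k$ times its $L^2$ norm for $s\geqslant2$ (Janson, 1997, Ch. 5). Markov's inequality with $s=4\log p$ shows that its modulus exceeds $C\omega_k$ with probability at most $p^{-4}$. A union bound finishes the proof. $\square$

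Because $Q(\Sigma)\succeq I$, Step 3 at most doubles the entrywise error of $\tilde Q$. On the event of Lemma A1, a suitable choice of $C_0$ therefore gives

$$\|\hat P-P(\Sigma)\|_\infty\leqslant\lambda/2,\qquad\|\hat Q-Q(\Sigma)\|_\infty\leqslant\lambda/2.$$

Drop the index $j$, and put $z=\hat\beta-\beta$, $N=1+|\beta|_1$ and $\hat N=1+|\hat\beta|_1$. Optimality in (4) and convexity of the penalty yield

$$z^{\rm T}(\hat Q\hat\beta-\hat Pe)\leqslant\lambda(N^2-\hat N^2).\tag{A2}$$

Replacing $\hat P$ and $\hat Q$ by their population values, and using $|z|_1\leqslant N+\hat N$, we get

$$z^{\rm T}Q(\Sigma)z+z^{\rm T}(Qf-P)(\Sigma)e\leqslant\tfrac12\lambda\hat N(N+\hat N)+\lambda(N^2-\hat N^2)\leqslant2\lambda N^2.\tag{A3}$$

By (3), for all real $u,v$ and all $x\in[a,b]$,

$$|uv\,(Qf-P)(x)|\leqslant\{Q(x)-1\}u^2+\delta^2v^2.$$

Apply this to the coordinates of $z$ and $e$ in an eigenbasis of $\Sigma$, and sum. The left-hand side of (A3) is then at least $\|z\|^2-\delta^2$, which proves (5).

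If $\delta=0$, every entry of $\hat Q\beta-\hat Pe$ has modulus at most $\lambda N/2$. With $S$ the support of $\beta$,

$$N^2-\hat N^2\leqslant2N(N-\hat N)\leqslant2N(2|z_S|_1-|z|_1).$$

Hence (A2) gives $\|z\|^2\leqslant z^{\rm T}\hat Qz\leqslant4\lambda N|z_S|_1\leqslant4\lambda N|S|^{1/2}\|z\|$, which proves (6).

### *Proofs of Theorems 2 and 3*

We have $\|\beta_1\|\leqslant\max|f|$ and $|\beta_1|_1\leqslant d^{1/2}\max|f|$. Projection onto the ball of radius $\max|f|$ cannot increase the error, and it bounds the error on the exceptional event. Both upper bounds thus follow from Theorem 1 and Proposition 1.

For the lower bounds, rescale the data so that $a\leqslant1\leqslant b$; the corresponding rescaling of $f$ leaves $\rho_k(f)$ unchanged. We use two lemmas, whose proofs are given afterwards. The first is the dual form of (1).

LEMMA A2. *Let $k\geqslant0$ and $0<\delta<\rho_k(f)$. There is a probability measure $\nu$ on $[a,b]\times\mathbb R$, with at most $2k+4$ atoms $(x,z)$, such that*

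$$\int z^2\,{\rm d}\nu=\delta^2,\qquad\int x^jz\,{\rm d}\nu=\int x^jz\{f(x)-z\}\,{\rm d}\nu=0\quad(j=0,\ldots,k).\tag{A4}$$

The second limits what the data reveal about higher powers of $\Sigma$. Fix $m,r\geqslant1$ and put $q=p-m$. For a matrix $V$, write $\bar V={\rm diag}(I_m,V)$. Let $M$ be symmetric of order $m+r$ with spectrum in $[a,b]$, partitioned so that $M_{11}$ is $m\times m$. For a $q\times r$ matrix $U$ with orthonormal columns, put

$$\Sigma(M,U)=I+\bar U(M-I)\bar U^{\rm T}.$$

This matrix has spectrum in $[a,b]$, and

$$f\{\Sigma(M,U)\}=f(1)I+\bar U\{f(M)-f(1)I\}\bar U^{\rm T}.\tag{A5}$$

Let $\Pi_M$ be the law of $n$ observations from $N_p\{0,\Sigma(M,U)\}$, mixed over a uniformly distributed $U$. Write TV for total variation distance.

LEMMA A3. *Let $k\geqslant0$, $n\to\infty$ and $n/p\to0$. Uniformly over such matrices $M$ and $M'$ with $(M^j)_{11}=(M'^j)_{11}$ for $j=0,\ldots,k$,*

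$${\rm TV}(\Pi_M,\Pi_{M'})\leqslant C\|M-M'\|\,(n^{k+1}/p^k)^{1/2}+o(1).$$

We may assume that $\rho_k(f)>0$. Take $\delta$ and $\nu$ as in Lemma A2, and let $\mu$ and $\sigma^2$ be the mean and variance of $f(x)$ under $\nu$. By (A4), $\delta^2=\int z(f-\mu)\,{\rm d}\nu\leqslant\delta\sigma$, so $\sigma\geqslant\delta$. For $|t|<1$, let $\sigma_t=(\sigma^2-t^2\delta^2)^{1/2}>0$. In the finite-dimensional space $\mathcal H=L^2(\nu)\oplus L^2(\nu)$, define

$$w_1=(1,0),\qquad w_3(t)=\frac{(tz,\ (1-t^2)^{1/2}z)}{\delta},\qquad w_2(t)=\frac{(f,0)-\mu w_1-t\delta w_3(t)}{\sigma_t}.$$

For $j\leqslant k$, (A4) gives

$$\langle x^jw_3,w_1\rangle=0,\qquad\langle x^jw_3,(f,0)\rangle=\frac t\delta\int x^jz^2\,{\rm d}\nu=t\delta\langle x^jw_3,w_3\rangle.$$

Therefore

$$\langle x^jw_3,w_1\rangle=\langle x^jw_3,w_2\rangle=0\qquad(j=0,\ldots,k).\tag{A6}$$

Together with the definitions of $\mu$ and $\sigma_t$, the case $j=0$ shows that $w_1,w_2,w_3$ are orthonormal.

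Complete them to an orthonormal basis of $\mathcal H$. By Gram–Schmidt, this can be done smoothly in $t$ near zero. Let $M_t$ be the matrix of multiplication by $x$ in this basis. Its spectrum lies in $[a,b]$, and $\|M_t-M_{-t}\|\leqslant C|t|$ for small $t$. Take $m=3$ and $r=\dim\mathcal H-3$, which is positive because $\nu$ has at least two atoms.

Multiplication by $f$ sends $w_1$ to $(f,0)$. By (A5), for every $U$,

$$f\{\Sigma(M_t,U)\}e_1=(\mu,\ \sigma_t,\ t\delta,\ 0,\ldots,0)^{\rm T}.\tag{A7}$$

Changing the sign of the second component of $\mathcal H$ is an isometry that commutes with multiplication by $x$. It maps $w_1,w_2(t),w_3(t)$ to $w_1,w_2(-t),-w_3(-t)$. Thus $(M_t^j)_{11}$ and $(M_{-t}^j)_{11}$ differ only in the signs of the off-diagonal entries in their third row and column. By (A6), those entries vanish for $j\leqslant k$, so Lemma A3 applies.

By (A7) and the triangle inequality, every estimator of the third entry of $\beta_1$ has average risk under the two mixtures at least

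$$t\delta\,\{1-{\rm TV}(\Pi_{M_t},\Pi_{M_{-t}})\}\qquad(0<t<1).\tag{A8}$$

If $n^{k+1}/p^k\to0$, this tends to $t\delta$. Letting $t\uparrow1$ and $\delta\uparrow\rho_k(f)$ proves Theorem 2(b).

If $\deg f=k\geqslant1$, then $\rho_{k-1}(f)>0$. Use the construction with $k-1$ in place of $k$, and take $t=c\min\{1,(p^{k-1}/n^k)^{1/2}\}$. For small $c$, the distance in (A8) is eventually below $1/2$. This proves Theorem 3.

For the first claim of Remark 1, carry out the construction in dimension $p'$ and append an identity block. For the second, (A5) shows that column $3+i$ has $\ell_1$ norm at most $|f(1)|+Cp^{1/2}\|U^{\rm T}e_i\|$. Each column of $U$ is uniform on the sphere, so $\max_i\|U^{\rm T}e_i\|\leqslant C(\log p/p)^{1/2}$ with probability tending to one. Conditioning on this event changes the mixtures by $o(1)$ in total variation.

Parts (a) and (b) of Corollary 1 follow from Theorem 2 and Proposition 1. For (c), if $\log n/\log p\to1$, then Theorem 2(a) applies for every $k$, and $\rho_k(f)\to0$. Otherwise Theorem 2(b) applies along a subsequence for some $k$, and $\rho_k(f)>0$.

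### *Proof of Lemma A2*

Let $\mathcal C\subset\mathbb R^{2k+3}$ be the convex hull of the points

$$\left[(x^jz)_{j=0}^k,\ \ (x^jz\{f(x)-z\})_{j=0}^k,\ \ z^2\right]\qquad(a\leqslant x\leqslant b,\ z\in\mathbb R).$$

By Carathéodory's theorem, it suffices to show that $(0,0,\delta^2)\in\mathcal C$. If not, a separating hyperplane gives $P,Q\in\mathcal P_k$ and $\kappa\in\mathbb R$, not all zero, such that

$$z(Qf-P)(x)-\{Q(x)-\kappa\}z^2\leqslant\kappa\delta^2\qquad\text{for all }x,z.$$

Taking $z=0$ shows that $\kappa\geqslant0$. If $\kappa>0$, scale so that $\kappa=1$. The inequality for all $z$ is then equivalent to (3), contradicting $\delta<\rho_k(f)$. If $\kappa=0$, it forces $Qf=P$ with $Q\not\equiv0$. Then $\rho_k(f)=0$ by (A1), which is again a contradiction.

### *Proof of Lemma A3*

Write the data matrix as $(Y,X)$, with $Y$ of size $n\times m$ and $X$ of size $n\times q$. Put $\gamma=n/q$. All estimates below are uniform in $M$. We replace the uniform prior by one that can be integrated explicitly, and then compare the resulting conditional Gaussian laws.

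(a) *A change of prior.* Set

$$A=M^{-1}-I,\qquad\Lambda=I+\gamma(M_{22}-I),\qquad\Theta(V)=I+\bar VA\bar V^{\rm T}\quad(V\in\mathbb R^{q\times r}).$$

Write $V=UW^{1/2}$ with $W=V^{\rm T}V$. Then $\Theta(U)=\Sigma(M,U)^{-1}$ and $\det\Theta(V)=\det(I+A\bar W)$. On $\mathcal W=\{W:\|W-I\|_{\rm F}\leqslant\eta\}$, for a small fixed $\eta\leqslant1/2$, we have

$$\|\Theta(V)-\Theta(U)\|_{\rm F}\leqslant C\|W-I\|_{\rm F},\qquad\Theta(V)\succeq I/(2b).$$

Give $V$ the density proportional to

$$1(V^{\rm T}V\in\mathcal W)\,\{\det\Theta(V)\}^{-n/2}\exp\{-q\,{\rm tr}(\Lambda V^{\rm T}V)/2\},\tag{A9}$$

and let $\tilde\Pi_M$ be the resulting mixture of samples from $N_p\{0,\Theta(V)^{-1}\}$.

In polar coordinates, ${\rm d}V$ is proportional to $(\det W)^{(q-r-1)/2}\,{\rm d}W\,{\rm d}U$ (Muirhead, 1982, § 2.1). Hence $U$ is uniform and independent of $W$, whose density on $\mathcal W$ is proportional to $\exp\{-q\varphi(W)/2\}$, where

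$$\varphi(W)={\rm tr}(\Lambda W)-\{1-(r+1)/q\}\log\det W+\gamma\log\det(I+A\bar W).$$

Since $(I+A)^{-1}A=I-M$, the choice of $\Lambda$ gives $\nabla\varphi(I)=(r+1)I/q$. For large $n$, the Hessian of $\varphi$ on $\mathcal W$ has eigenvalues between two positive constants. The density of $Z=q^{1/2}(W-I)$, divided by its value at zero, therefore lies between $c\exp(-C\|Z\|_{\rm F}^2)$ and $C\exp(-c\|Z\|_{\rm F}^2)$ on its support. Thus $E\|W-I\|_{\rm F}^2=O(1/q)$.

Given $V$, the Kullback–Leibler divergence between samples with precision matrices $\Theta(V)$ and $\Theta(U)$ is at most $Cn\|W-I\|_{\rm F}^2$. Convexity and Pinsker's inequality give

$${\rm TV}(\tilde\Pi_M,\Pi_M)=O(\gamma^{1/2}).\tag{A10}$$

(b) *Integration over $V$.* Write the singular value decomposition as $X=\sum_{i\leqslant n}(qg_i)^{1/2}u_iv_i^{\rm T}$, so that the $g_i$ are the eigenvalues of $G=XX^{\rm T}/q$. Extend the $v_i$ to an orthonormal basis of $\mathbb R^q$, and put

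$$y_i=Y^{\rm T}u_i,\qquad\xi_i=q^{1/2}V^{\rm T}v_i,\qquad K(g)=M^{-1}+{\rm diag}(0,\ \Lambda/g-I).$$

The determinant in (A9) cancels that in the likelihood. The joint density of $(V,Y,X)$ is therefore proportional to $1(V^{\rm T}V\in\mathcal W)\exp(-\Phi/2)$, where

$$\Phi=\|X\|_{\rm F}^2+\sum_{i\leqslant n}\begin{pmatrix}y_i\\g_i^{1/2}\xi_i\end{pmatrix}^{\rm T}K(g_i)\begin{pmatrix}y_i\\g_i^{1/2}\xi_i\end{pmatrix}+\sum_{i>n}\xi_i^{\rm T}\Lambda\xi_i.$$

Choose a fixed closed interval $J\subset(0,\infty)$, with $1$ in its interior, on which $K(g)$ has spectrum in $[1/(2b),2/a]$ for all large $n$. For $g\in J$, define

$$\Omega_M(g)=\{K(g)^{-1}\}_{11},\qquad\chi(g)=-\tfrac12\log\{g^r\det K(g)\}.$$

Extend $\chi$ continuously by constants outside $J$. Let $F(X)=\sum_{i\leqslant n}\chi(g_i)$ and $\mathcal G=\{X:\|G-I\|\leqslant5\gamma^{1/2}\}$.

Define a law $\Pi_M^\circ$ as follows. The entries of $X$ are independent standard normal. Given $X\in\mathcal G$, the $y_i$ are independent with distributions $N\{0,\Omega_M(g_i)\}$. Given $X\notin\mathcal G$, the entries of $Y$ are independent standard normal. Gaussian integration over the $\xi_i$ shows that, for $X\in\mathcal G$,

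$$\frac{{\rm d}\tilde\Pi_M}{{\rm d}\Pi_M^\circ}=\kappa_n\exp\{F(X)\}\,\tau(Y,X).\tag{A11}$$

Here $\kappa_n$ does not depend on the data, and $\tau(Y,X)$ is the probability that $V^{\rm T}V\in\mathcal W$ when $V$ has the Gaussian density proportional to $\exp(-\Phi/2)$.

(c) *The ratio* (A11) *is nearly constant.* The maps $g\mapsto\chi(g)$ and $s\mapsto\chi(s^2)$ have bounded Lipschitz constants. Singular values change in $\ell_2$ and $\ell_1$ norm by at most the Frobenius and nuclear norms of a perturbation, respectively (Mirsky, 1960). Writing $\|\cdot\|_*$ for the nuclear norm, we obtain

$$|F(X)-F(X')|\leqslant C\min\left(\gamma^{1/2}\|X-X'\|_{\rm F},\ \|G-G'\|_*\right).\tag{A12}$$

Let $X_0$ have independent standard normal entries, and put $G_0=X_0X_0^{\rm T}/q$. By (A12) and the Gaussian Poincaré inequality, ${\rm var}\{F(X_0)\}\leqslant C\gamma$. The singular values of $X_0$ lie within $2n^{1/2}$ of $q^{1/2}$ with probability at least $1-2e^{-n/2}$ (Davidson & Szarek, 2001, Theorem II.13). In that case $\|G_0-I\|\leqslant4\gamma^{1/2}+4\gamma$.

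Under $\Pi_M$ we may write $X=X_0\{I+U(M_{22}-I)U^{\rm T}\}^{1/2}$, with $X_0$ independent of $U$. Then

$$G-G_0=q^{-1}X_0U(M_{22}-I)U^{\rm T}X_0^{\rm T},\qquad E\|G-G_0\|_*\leqslant C\gamma.$$

Also $E\|Y\|_{\rm F}^2\leqslant Cn$ under both $\Pi_M$ and $\Pi_M^\circ$. Consequently the event

$$\mathcal E=\left\{X\in\mathcal G,\ \ |F(X)-EF(X_0)|\leqslant\gamma^{1/4},\ \ \|Y\|_{\rm F}^2\leqslant(nq)^{1/2}\right\}$$

has probability tending to one under $\Pi_M^\circ$ and $\Pi_M$. By (A10), the same holds under $\tilde\Pi_M$.

Under the Gaussian law defining $\tau$, we have $E\|\xi_i\|^2\leqslant C(1+\|y_i\|^2)$ for $i\leqslant n$. The remaining $\xi_i$ are independent $N(0,\Lambda^{-1})$, with $\Lambda\to I$. On $\mathcal E$, the first $n$ terms of $V^{\rm T}V=q^{-1}\sum_i\xi_i\xi_i^{\rm T}$ thus contribute expected trace $O(\gamma^{1/2})$, while the sum of the others tends to $I$ in probability. Hence $\tau\to1$ uniformly on $\mathcal E$.

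The ratio (A11) is therefore $\kappa_n'\{1+o(1)\}$ uniformly on $\mathcal E$, for a constant $\kappa_n'$. Integration over $\mathcal E$ shows that $\kappa_n'\to1$. With (A10), this gives

$${\rm TV}(\Pi_M,\Pi_M^\circ)\to0.\tag{A13}$$

(d) *Matching the conditional covariances.* Let $|g-1|\leqslant5\gamma^{1/2}$. Then $\Lambda/g-I=sI+s'M_{22}$, where

$$s=(1-\gamma)/g-1=O(\gamma^{1/2}),\qquad s'=\gamma/g=O(\gamma).$$

By the Woodbury identity,

$$\Omega_M(g)=M_{11}-M_{12}\psi(M_{22})M_{21},\qquad\psi(x)=\frac{s+s'x}{1+sx+s'x^2}=\sum_{j\geqslant0}\psi_jx^j.$$

The function $\psi$ does not depend on $M$. On a complex disc of radius $c\gamma^{-1/2}$ about zero, it is analytic and bounded by $C\gamma^{1/2}$. Cauchy's estimate gives $|\psi_j|\leqslant(C\gamma^{1/2})^{j+1}$.

The Schur complement formula for $I-xM$ gives, for small $x$,

$$\left\{\sum_{j\geqslant0}x^j(M^j)_{11}\right\}^{-1}=I-xM_{11}-\sum_{j\geqslant0}x^{j+2}M_{12}M_{22}^jM_{21}.$$

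For $k\geqslant1$, the hypothesis therefore implies that $M$ and $M'$ have the same $M_{11}$, and the same $M_{12}M_{22}^jM_{21}$ for $j\leqslant k-2$. It follows that

$$\|\Omega_M(g)-\Omega_{M'}(g)\|\leqslant\sum_{j\geqslant k-1}(C\gamma^{1/2})^{j+1}(j+2)b^{j+1}\|M-M'\|\leqslant C\gamma^{k/2}\|M-M'\|.$$

For $k=0$, the final bound holds on adding $\|M_{11}-M'_{11}\|$ to the sum over $j\geqslant0$.

The laws $\Pi_M^\circ$ and $\Pi_{M'}^\circ$ have the same marginal for $X$, and their conditional covariance matrices have spectrum in $[a/2,2b]$. Their Kullback–Leibler divergence is thus at most $Cn\gamma^k\|M-M'\|^2$. Pinsker's inequality and (A13) complete the proof.

## References

Battey, H. S. (2019). On sparsity scales and covariance matrix transformations. *Biometrika* **106**, 605–17.

Bickel, P. J. & Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

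Cai, T., Liu, W. & Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

Cai, T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–41.

Chiu, T. Y. M., Leonard, T. & Tsui, K.-W. (1996). The matrix-logarithmic covariance model. *J. Am. Statist. Assoc.* **91**, 198–210.

Datta, A. & Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**, 2400–26.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, pp. 317–66.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*. arXiv:1805.01626.

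Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

Liu, W. & Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Mult. Anal.* **135**, 153–62.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* **11**, 50–9.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–710.

Walsh, J. L. (1974). Padé approximants as limits of rational functions of best approximation, real domain. *J. Approx. Theory* **11**, 225–30.

Wu, Z., Wang, C. & Liu, W. (2021). A unified precision matrix estimation framework via sparse column-wise inverse operator under weak sparsity. arXiv:2107.02999.

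Zhang, T. & Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* **101**, 103–20.

Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.
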